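\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mk}{\leftrightarrow}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}
\title{On Multistage Wyner-Ziv Successive Refinement with Degraded Side Informations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tian and Diggavi that determines the rate-distortion region of $N$-stage successive refinement for a finite-alphabet memoryless source with degraded decoder side informations. One use of the chain rule writes each sum-rate bound as a constant minus a sum of conditional entropies. The converse then follows from subadditivity of entropy. We also show that the $m$-th auxiliary variable needs at most $|\cX|^{m-1}(|\cX|+2N-1)$ letters. For $N\neq2$ this implies the alphabet bounds printed in the 2006 statement of the theorem. For $N=2$ the printed bound is smaller by one letter, and a binary example shows that, read literally, it is false.
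\end{abstract}

\section{Introduction}

In successive refinement a source is described in stages, and each new message improves the reconstruction. The problem goes back to Koshelev \cite{Kos} and to Equitz and Cover \cite{EC}, and its rate region was found by Rimoldi \cite{Rim}. Lossy coding with side information at the decoder was solved by Wyner and Ziv \cite{WZ}. Heegard and Berger \cite{HB} extended the solution to one message sent to several decoders with degraded side informations.

Steinberg and Merhav \cite{SM} joined the two models and settled the case of two stages. Tian and Diggavi \cite[Theorem 1]{TD} then determined the region for any number of stages. The difficult half of their theorem is the converse. It starts from a difference of mutual informations and splits each side information block into past, present and future. One iteration over the stages cancels the negative terms. A second, based on an auxiliary inequality, inserts the required conditioning, and a last step removes the surplus conditioning.

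The closest earlier work, and the shortest related converse that we know, is that of Unal and Wagner \cite{UW1,UW2,UW3} on the problem with a single message. They expand the information in the message along the side information blocks, with the source last, and bound each term letter by letter. The resulting terms are not those of the desired rate expression, and they have to be split and merged again to produce it; see \cite[(6)--(9)]{UW2} for two decoders.

In this work we remove the regrouping as well. If the side informations and the auxiliary variables are listed alternately, the chain rule produces all the terms of the rate expression at once, and what is left over is a sum of conditional entropies (Lemma \ref{lem:id}). Subadditivity applies to each of these, and the converse for any number of stages becomes the single chain (\ref{eq:conv}). It needs no cancellation, no distinction between past and future, and no iteration over the stages.

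The tools are not new. The subadditivity step is the entropy form of the step of Unal and Wagner \cite[(14)]{UW3}, and the auxiliary variables are essentially those of \cite{TD}. The alternating expansion is the one behind the conservation law for directed information \cite{MM}. Two-stage forms of Lemma \ref{lem:id} were used by Kerpez \cite{Ker} and in \cite[Appendix D]{TD} to evaluate examples. Our contribution to the converse is to base it on this identity. For the forward part, which is only sketched in \cite{TD}, we apply the method of Li and Anantharam \cite{LA} layer by layer and prove the one lemma it needs. No coding theorem or typicality lemma is assumed.

Section \ref{sec:prob} states the problem. Section \ref{sec:main} gives the theorem and proves the converse. Section \ref{sec:alph} compares our alphabet bounds with those of \cite{TD}, and Section \ref{sec:conc} concludes. Appendices \ref{app:fwd} and \ref{app:card} prove the forward part and the alphabet bounds. Appendix \ref{app:ex} contains the two-stage example, which is not part of the proof of the main theorem.

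\section{Notation and Problem Statement}
\label{sec:prob}

All alphabets are finite and logarithms are binary. We write $A_1^j=(A_1,\dots,A_j)$, which is empty for $j=0$. The source and its side informations $(X_k,Y_{1,k},\dots,Y_{N,k})$, $k=1,2,\dots$, are independent copies of a tuple $(X,Y_1^N)$ that is \emph{degraded}:
\begin{equation}
\label{eq:deg}
X\mk Y_N\mk Y_{N-1}\mk\cdots\mk Y_1 .
\end{equation}
Boldface denotes a block of length $n$, for example $\vec Y_j=(Y_{j,1},\dots,Y_{j,n})$. A distortion measure $d:\cX\times\hat\cX\to[0,\infty)$ is extended to blocks by averaging over the coordinates.

\begin{definition}
A code of length $n$ has, for $1\le m\le N$, a message $T_m=\phi_m(\vec X)\in\{1,\dots,M_m\}$ and a reconstruction $\hat{\vec X}_m=\psi_m(T_1^m,\vec Y_m)\in\hat\cX^n$.
\end{definition}

\begin{definition}
For $\vec D=(D_1,\dots,D_N)$, the region $\mathcal R(\vec D)$ consists of the vectors $\vec R=(R_1,\dots,R_N)$ such that, for each $\epsilon>0$ and all large $n$, some code of length $n$ satisfies
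\begin{equation}
\label{eq:ach}
\tfrac1n\log M_m\le R_m+\epsilon,\qquad \Expt d(\vec X,\hat{\vec X}_m)\le D_m+\epsilon,\qquad 1\le m\le N.
\end{equation}
\end{definition}

This region depends only on the laws of the pairs $(X,Y_m)$, so (\ref{eq:deg}) also covers stochastically degraded side informations.

\section{The Characterization of the Rate-distortion Region}
\label{sec:main}

A \emph{test channel} consists of random variables $W_m\in\cW_m$ and maps $f_m:\cW_m\times\mathcal Y_m\to\hat\cX$, $1\le m\le N$, such that
\begin{equation}
\label{eq:mk}
W_1^N\mk X\mk Y_N\mk\cdots\mk Y_1 .
\end{equation}
Its sum-rates and distortions are\footnote{We correct two evident misprints in \cite{TD}: the direction of the rate inequality in (\ref{eq:ach}), and the index in the summand of $r_m$. All our references to \cite{TD} are to the arXiv version of May 2006.}
\[
r_m=\sum_{j=1}^m I(X;W_j|W_1^{j-1},Y_j),\qquad \delta_m=\Expt d(X,f_m(W_m,Y_m)).
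\]
Let $\mathcal R^*(\vec D)$ be the set of non-negative vectors $\vec R$ for which some test channel satisfies, for $1\le m\le N$,
\begin{enumerate}
\item $\delta_m\le D_m$;
\item $r_m\le R_1+\dots+R_m$;
\item $|\cW_m|\le|\cX|^{m-1}(|\cX|+2N-1)$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
For every $N\ge1$ and every finite-alphabet memoryless source with side informations satisfying (\ref{eq:deg}),
\[
\mathcal R(\vec D)=\mathcal R^*(\vec D).
\]
The equality also holds when condition 3 is omitted.
\end{theorem}

This is \cite[Theorem 1]{TD}, apart from the form of condition 3, which is discussed in the next section. Appendix \ref{app:fwd} shows that conditions 1 and 2 suffice for achievability. The converse rests on the following identity.

\begin{lemma}
\label{lem:id}
Fix $m$ and put $V=(V_1,\dots,V_{m+1})=(Y_1,\dots,Y_m,X)$. Every test channel satisfies
\[
r_m=H(V)-\sum_{j=1}^{m+1}H(V_j|V_1^{j-1},W_1^{j-1}).
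\]
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:id}}

Expand
\[
H(V)=I(V;\,V_1,W_1,V_2,W_2,\dots,V_m,W_m,V_{m+1})
\]
by the chain rule, in the order written. The term of $V_j$ is $H(V_j|V_1^{j-1},W_1^{j-1})$. The term of $W_j$ is $H(W_j|W_1^{j-1},Y_1^j)-H(W_j|W_1^{j-1},V)$. By (\ref{eq:mk}) we may replace $Y_1^j$ by $Y_j$ in the first entropy and $V$ by $(X,Y_j)$ in the second. This gives $I(X;W_j|W_1^{j-1},Y_j)$. \hfill$\square$

\medskip
\noindent{\em Proof of the converse of Theorem \ref{thm:main}}

Let $\vec R\in\mathcal R(\vec D)$, which is non-negative because $M_m\ge1$, and take a code satisfying (\ref{eq:ach}). Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of all the blocks. Put $X=X_Q$, $Y_j=Y_{j,Q}$ and
\[
W_j=\bigl(Q,\;T_1^j,\;(Y_{i,k})_{i\le j,\,k\ne Q}\bigr),\qquad 1\le j\le N.
\]
The tuple $(X,Y_1^N)$ has the generic law and is independent of $Q$ and of the letters at the other times. Since $W_1^N$ is a function of these and of $X$, (\ref{eq:mk}) holds. The pair $(W_j,Y_j)$ determines $(Q,T_1^j,\vec Y_j)$, so we can let $f_j(W_j,Y_j)$ be the $Q$-th letter of $\hat{\vec X}_j$. Then $\delta_j\le D_j+\epsilon$.

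Fix $m$, and let $\vec V=(\vec Y_1,\dots,\vec Y_m,\vec X)$. Then
\begin{align}
nr_m&\stackrel{(a)}{=}H(\vec V)-n\sum_{j=1}^{m+1}H(V_j|V_1^{j-1},W_1^{j-1})\nonumber\\
&\stackrel{(b)}{\le}H(\vec V)-\sum_{j=1}^{m+1}\sum_{k=1}^nH(V_{j,k}|\vec V_1^{j-1},T_1^m)\nonumber\\
&\stackrel{(c)}{\le}H(\vec V)-H(\vec V|T_1^m)\;\le\;\sum_{j=1}^m\log M_j,\label{eq:conv}
\end{align}
where $(a)$ is Lemma \ref{lem:id}, $(b)$ holds because $(V_1^{j-1},W_1^{j-1})$ is a function of $(Q,\vec V_1^{j-1},T_1^m)$, and $(c)$ is subadditivity over $k$ followed by the chain rule over $j$.

Thus one test channel meets conditions 1 and 2 for all $m$, up to $N\epsilon$. By Lemma \ref{lem:card} below, we may take its alphabets to be fixed sets of the sizes in condition 3. On these sets there are finitely many maps $f_m$, the kernels $P_{W_1^N|X}$ form a compact set, and $r_m,\delta_m$ are continuous in the kernel. A limit point as $\epsilon\to0$ shows that $\vec R\in\mathcal R^*(\vec D)$. \hfill$\square$

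\section{The Alphabet Sizes}
\label{sec:alph}

Call a test channel \emph{nested} if $W_{j-1}$ is a function of $W_j$ for every $j$, where $W_0$ is a constant. Let $a_j$ be the number of values that $W_j$ takes with positive probability, so that $a_0=1$. The next lemma is proved in Appendix \ref{app:card} by counting linear equations.

\begin{lemma}
\label{lem:card}
Any test channel can be replaced, without increasing any $r_m$ or $\delta_m$, by a nested one with
\begin{equation}
\label{eq:rec}
a_m\le(|\cX|-1)(a_0+\dots+a_{m-1})+2N,\qquad 1\le m\le N.
\end{equation}
In particular, $a_m\le B_m:=|\cX|^{m-1}(|\cX|+2N-1)$.
\end{lemma}

The bounds printed in \cite{TD} are
\begin{equation}
\label{eq:printed}
|\cW_1|\le|\cX|+2N-1,\qquad
|\cW_m|\le|\cX|\prod_{i<m}|\cW_i|+2N-2m-1\quad(2\le m\le N).
\end{equation}

\begin{corollary}
\label{cor:printed}
If $N\ne2$, Theorem \ref{thm:main} holds with (\ref{eq:printed}) in place of condition 3. If $N=2$, the same is true provided that either the bound on $|\cW_2|$ is raised by one, or $f_2$ may also depend on $W_1$, as in \cite[Remark 1]{TD}.
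\end{corollary}

\noindent{\em Proof of Corollary \ref{cor:printed}}

Add unused letters so that $|\cW_m|=B_m$. The first bound holds, and $B_m=|\cX|B_{m-1}$ for $m\ge2$. For $m<N$ the second bound follows from $2N-2m-1>0$. For $m=N\ge3$ it follows from $|\cX|\prod_{i<N}B_i\ge B_1B_N\ge B_N+1$. For $m=N=2$ it is exceeded by exactly one.

Suppose that $N=2$ and that $f_2$ may depend on $W_1$. If $|\cX|=1$, constant auxiliaries suffice. Otherwise apply Lemma \ref{lem:card}, and replace $W_2$ by its index among the values compatible with $W_1$. By (\ref{eq:rec}), the number of indices needed is at most $a_2-a_1+1\le(|\cX|-2)a_1+|\cX|+4<|\cX|B_1$. \hfill$\square$

\medskip
The proviso for $N=2$ cannot be removed. When $|\cX|=2$, the bounds (\ref{eq:printed}) allow at most nine letters in $\cW_2$, while condition 3 allows ten. The following is proved in Appendix \ref{app:ex}.

\begin{theorem}
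\label{thm:ex}
For $N=2$ there are a binary source with degraded side informations, a distortion measure, a vector $\vec D$ and a point of $\mathcal R(\vec D)$ for which every test channel satisfying conditions 1 and 2 has $|\cW_2|\ge10$.
\end{theorem}

\section{Conclusion}
\label{sec:conc}

For finite-alphabet memoryless sources with degraded side informations, the multistage converse reduces to one chain-rule identity and subadditivity of entropy. Degradedness is needed in (\ref{eq:conv}) only through that single-letter identity. The proof recovers the theorem of Tian and Diggavi together with its alphabet bounds, after a necessary correction of one letter in the two-stage case.

\appendix
\section{Proof of the Forward Part of Theorem \ref{thm:main}}
\label{app:fwd}

We use a finite form of the Poisson matching lemma \cite{LA}. Give each element $u$ of a finite set an exponential variable $E_u$ of mean one and a uniform $L$-bit label, all independent. For pmfs $p$ and $q$ on the set, let $U$ minimize $E_u/p(u)$, and let $\hat U$ minimize $E_u/q(u)$ among the elements with the same label as $U$. Division by zero gives $\infty$, and ties are broken in a fixed order.

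\begin{lemma}
\label{lem:race}
$U$ has law $p$, and $P\{\hat U\ne U\,|\,U=u\}\le2^{-L}p(u)/q(u)$ whenever $p(u)>0$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:race}}

Given $E_u/p(u)=t$, the event $U=u$ is, up to a null set, the event that $E_v>tp(v)$ for all $v\ne u$. Hence
\[
P\{U=u,\;E_u/p(u)\in dt\}=p(u)e^{-tp(u)}\prod_{v\ne u}e^{-tp(v)}\,dt=p(u)e^{-t}\,dt .
\]
So $U$ has law $p$, and $t$ has mean one given $U=u$. Assume $q(u)>0$, since otherwise the bound is trivial. An error requires some $v\ne u$ with the label of $u$ and with $E_v\le tp(u)q(v)/q(u)$. Given $U=u$ and $t$, the variable $E_v$ is a shifted exponential, so its density is at most one. The probability for this $v$ is therefore at most $2^{-L}tp(u)q(v)/q(u)$. Sum over $v$ and average over $t$. \hfill$\square$

\medskip
Let a non-negative $\vec R$ and a test channel satisfy conditions 1 and 2. Put $\gamma=\epsilon/2$, $s_j=I(X;W_j|W_1^{j-1},Y_j)$ and $L_j=\lceil n(s_j+\gamma)\rceil$. For each layer $j$, draw exponential variables and $L_j$-bit labels on $\cW_j^n$, independently of everything else. Conditional pmfs are defined arbitrarily when the condition has probability zero.

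\medskip
\noindent{\em Encoding.} For $j=1,\dots,N$ in turn, select $\vec W_j$ as $U$ is selected above, with
\[
p=P^n_{W_j|W_1^{j-1}X}(\,\cdot\,|\vec W_1^{j-1},\vec X).
\]
By Lemma \ref{lem:race} and (\ref{eq:mk}), $(\vec X,\vec Y_1^N,\vec W_1^N)$ consists of $n$ independent copies of $(X,Y_1^N,W_1^N)$. Concatenate the $N$ selected labels, pad with zeros, and cut the string into consecutive messages of $\lfloor n(R_j+\epsilon)\rfloor$ bits. This is the rate transfer of \cite{Eff}. If $n\gamma\ge2$, condition 2 shows that the first $m$ messages contain the first $m$ labels.

\medskip
\noindent{\em Decoding.} Decoder $m$ estimates $\vec W_1,\dots,\vec W_m$ in turn, as $\hat U$ is selected above. In layer $j$ it uses
\[
q=P^n_{W_j|W_1^{j-1}Y_m}(\,\cdot\,|\vec W_1^{j-1},\vec Y_m),
\]
with its earlier estimates in place of $\vec W_1^{j-1}$. It then applies $f_m$ letter by letter.

\medskip
\noindent{\em Analysis.} If the first error of decoder $m$ is in layer $j$, then the rule using the true $\vec W_1^{j-1}$ also errs. The random variables drawn for layer $j$ are independent of $(\vec X,\vec Y_m,\vec W_1^{j-1})$. Conditioning on this triple, Lemma \ref{lem:race} bounds the probability of that error by
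\begin{equation}
\label{eq:err}
\Expt\min\{1,\,2^{Z_1+\dots+Z_n-L_j}\},
\end{equation}
where the $Z_k$ are independent copies of $\log[P(W_j|W_1^{j-1},X)/P(W_j|W_1^{j-1},Y_m)]$. Since $j\le m$, (\ref{eq:mk}) gives
\[
\Expt Z_1=H(W_j|W_1^{j-1},Y_m)-H(W_j|W_1^{j-1},X)\le s_j .
\]
So (\ref{eq:err}) tends to zero by the law of large numbers. By the same law, with probability tending to one, $f_m$ applied to $(\vec W_m,\vec Y_m)$ gives distortion at most $\delta_m+\gamma$ for every $m$.

Hence the probability that some decoder $m$ exceeds distortion $D_m+\gamma$ tends to zero. For each $n$, fix exponential variables and labels for which this probability is at most its average. Since $d$ is bounded, the resulting deterministic code satisfies (\ref{eq:ach}) for all large $n$. \hfill$\square$

\section{Proof of Lemma \ref{lem:card}}
\label{app:card}

We use the usual Carath\'eodory argument \cite{CK}, written as a perturbation in the manner of \cite{GA}. Replacing each $W_j$ by $W_1^j$ makes a test channel nested and changes no $r_i$ or $\delta_i$. Among nested test channels for which these $2N$ numbers are no larger than the given ones, choose one with the least $a_N$, and discard letters of probability zero.

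Suppose that (\ref{eq:rec}) fails for some $m$. For $g:\cW_m\to\mathbb R$, multiply the joint pmf by $1+tg(W_m)$ and keep the maps $f_i$. Require that $\Expt g(W_m)=0$ and that
\[
\Expt\bigl[g(W_m)\bigl(\mathbf 1\{X=x\}-P_{X|W_j}(x|w)\bigr)\,\big|\,W_j=w\bigr]=0
\qquad(0\le j<m,\ w\in\cW_j,\ x\in\cX).
\]
For each $(j,w)$ these equations sum to zero over $x$. We have therefore imposed at most $1+(|\cX|-1)\sum_{j<m}a_j$ independent linear conditions on $g$. They preserve the total mass and the posteriors $P_{X|W_j}$ for $j<m$, including $P_X$. The posteriors for $j\ge m$ are preserved because the multiplier is then a function of $W_j$. The law of $Y_1^N$ given $(X,W_1^N)$ is also unchanged. So we have a nested test channel as long as the multiplier is non-negative.

Now $r_i=\sum_{j\le i}[H(X|W_{j-1},Y_j)-H(X|W_j,Y_j)]$. With the posteriors fixed, each $r_i$ and $\delta_i$ is linear in the marginals of the $W_j$, and so changes by $t$ times a linear functional of $g$. Require $2N-1$ of these functionals to vanish. There are still fewer than $a_m$ conditions, so there is a solution $g\ne0$. Choose its sign so that the last functional is non-positive. Since $\Expt g(W_m)=0$, we have $\min g<0$. Taking $t=-1/\min g$ removes a value of $W_m$, hence a value of $W_N$, and increases none of the $2N$ numbers. This contradicts the choice of $a_N$ and proves (\ref{eq:rec}).

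Finally, induction gives $a_m\le B_1+(|\cX|-1)(B_1+\dots+B_{m-1})=B_m$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ex}}
\label{app:ex}

We construct a distortion measure that forces five posteriors in the first stage and splits each of them in two in the second.

Let $X\in\{0,1\}$, let $Y_1$ be constant, and let $Y_2$ be the product of $X$ and an independent fair bit. If $P\{X=1\}=q$, then $Y_2=0$ has probability $1-q/2$ and leads to the posterior $\tau(q)=q/(2-q)$. For a function $F$ on $[0,1]$, write $\tilde F(q)=(1-q/2)F(\tau(q))$. If $h$ is the binary entropy, then $H(X|Y_2)=\tilde h(q)=h(q)+q-h(q/2)$, and $\tilde h''(q)=h''(q)/(2-q)$. So $\tilde h$ is strictly concave, and $1,q,h,\tilde h$ are linearly independent on every interval.

\medskip
\noindent{\em The posteriors.} Choose $p_1<\dots<p_5$ in the interior of $J=[1/2,3/5]$ so that the vectors $(1,p_i,h(p_i),\tilde h(p_i))$ span $\mathbb R^4$. The function $c(q)=1+\max_i(2p_iq-p_i^2)$ is positive and convex, with five linear pieces. Take $\eta_i>0$ so small that $J_i=[p_i-\eta_i,p_i+\eta_i]$ lies in $J$ and in the interior of the $i$-th piece. Let $S$ be the set of the ten endpoints, and put
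\[
\Delta_i=\tilde h(p_i)-\tfrac12\tilde h(p_i-\eta_i)-\tfrac12\tilde h(p_i+\eta_i).
\]
Each $\Delta_i$ is continuous and strictly increasing in $\eta_i$. We can therefore choose the $\eta_i$ so that the five vectors
\[
v_i=\bigl(1,\;p_i,\;h(p_i),\;\tilde h(p_i)+\kappa c(p_i),\;\Delta_i\bigr)
\]
are linearly independent for $\kappa=0$, and hence for all small $\kappa>0$.

\medskip
\noindent{\em The distortion measure.} Let $\hat\cX=\tau(S)\cup\{p_1,\dots,p_5\}$. Define $u_1$ by $\tilde u_1=c$, and put $u_2=\ell+h-\tilde h$ with $\ell(q)=K(q-0.45)$. For large $K$ we have $u_1>u_2$ on $\tau(J)=[1/3,3/7]$ and $u_2>u_1$ on $J$. Then $u=\max(u_1,u_2)$ is continuous on $[0,1]$ and smooth near $\hat\cX$. There is a smooth $F_0\ge u$ on $[0,1]$ with equality exactly on $\hat\cX$: use $u(q)+(q-s)^2$ near each $s\in\hat\cX$, a large constant elsewhere, and a partition of unity.

Take a smooth $\chi$ with $0\le\chi\le1$, supported in $\bigcup_iJ_i$, with $\chi(p_i)=1$ for all $i$. Put $F=F_0-\kappa\chi c$, which is smooth. For small $\kappa>0$,
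\begin{align}
\tilde F&\ge c,&&\text{with equality exactly on }S,\label{eq:o1}\\
F+\tilde h-h+\kappa c&\ge\ell,&&\text{with equality exactly at }p_1,\dots,p_5.\label{eq:o2}
\end{align}
Here (\ref{eq:o1}) holds because $F=F_0$ outside $J$ and $F_0>u_1$ on $J$. In (\ref{eq:o2}) the difference of the two sides is $F_0-u_2+\kappa(1-\chi)c$. Since $h''\le-4$ and $F''$ is bounded uniformly in $\kappa\le1$, the positive function $G=h+\kappa F$ is strictly concave for small $\kappa$. Fix a $\kappa>0$ meeting all these requirements, and define
\[
d(x,s)=G(s)+G'(s)(x-s)\ge0,\qquad x\in\{0,1\},\ s\in\hat\cX.
\]
Under a posterior $q$, the letter $s$ has expected distortion at least $G(q)$, with equality exactly when $s=q$.

\medskip
\noindent{\em The lower bound.} Let $P\{X=1\}=p=\frac15\sum_ip_i$. For any test channel put $q_1=P\{X=1|W_1\}$ and $q_2=P\{X=1|W_1,W_2\}$, so that $\Expt[q_2|W_1]=q_1$. With $b=\frac p2\min_sd(1,s)$,
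\begin{align*}
r_1&=h(p)-\Expt h(q_1),&\delta_1&\ge\Expt G(q_1),\\
r_2&=r_1+\Expt\tilde h(q_1)-\Expt\tilde h(q_2),&\delta_2&\ge\Expt\tilde G(q_2)+b.
\end{align*}
By (\ref{eq:o1}) and Jensen's inequality, $\Expt\tilde F(q_2)\ge\Expt c(q_2)\ge\Expt c(q_1)$. With $C=(1+\kappa)h(p)+\kappa b$, (\ref{eq:o2}) now gives
\begin{equation}
\label{eq:lag}
r_1+\delta_1+\kappa(r_2+\delta_2)\ge C+\kappa\,\Expt\bigl[(F+\tilde h-h)(q_1)+\kappa\tilde F(q_2)\bigr]\ge C+\kappa\ell(p).
\end{equation}
Equality throughout forces $q_1\in\{p_1,\dots,p_5\}$, $q_2\in S$ and $f_2(W_2,0)=\tau(q_2)$. It also forces equality in Jensen's inequality. So given $q_1=p_i$, the value $q_2$ lies in the $i$-th piece of $c$, and hence equals $p_i\pm\eta_i$ with equal probabilities.

Equality is attained as follows. Let $W_1$ be uniform on $\{p_1,\dots,p_5\}$. Given $W_1=p_i$, let $W_2=p_i\pm\eta_i$ with equal probabilities, and let $X$ be Bernoulli with parameter $W_2$. Use the best maps $f_1,f_2$. Take $\vec R=(r_1,r_2-r_1)$ and $\vec D=(\delta_1,\delta_2)$ from this test channel. Then $\vec R\in\mathcal R(\vec D)$ by Theorem \ref{thm:main}.

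Any test channel satisfying conditions 1 and 2 for this pair attains equality in (\ref{eq:lag}), and so has the same $r_1,r_2,\delta_1,\delta_2$. Put $\pi_i=P\{q_1=p_i\}$. The first two coordinates of $\sum_i\pi_iv_i$ are $1$ and $p$. The third is $h(p)-r_1$ and the fifth is $r_2-r_1$. The fourth is determined by equality in (\ref{eq:o2}), because $\kappa\Expt F(q_1)=r_1+\delta_1-h(p)$. Linear independence of the $v_i$ gives $\pi_i=1/5$ for all $i$. Hence $f_2(W_2,0)=\tau(q_2)$ takes ten values, and $|\cW_2|\ge10$. \hfill$\square$

\end{document}
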